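# Nearly Quadratic Kernel Query Bounds for the Conditional Bures Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional Kernel Bures (CKB) metric of Luo and Ren compares two labeled samples through their full kernel matrix. We ask how much of this matrix must be read. Consider two samples of size $n$, a normalized kernel accessed as a black box, and regularization $\varepsilon\ge n^{-1/2}$. We prove that every adaptive randomized algorithm needs $\Omega(n^2/\log^{10}n)$ kernel evaluations in the worst case, even to decide whether the squared metric is near its minimum $0$ or its maximum $2$. For the Gaussian kernel on $\mathbb R^{2n}$, the same bound holds for estimating the metric within additive error $1/20$.

For one-hot labels we also determine the price of approximation. Separating distance at most $1/\alpha$ from distance at least $1$ takes $n^2/\alpha^4$ evaluations, up to logarithmic factors, for $1<\alpha\le n^{1/6}/\sqrt{\log n}$. The main tool is a supermartingale that controls adaptive queries to a spiked random matrix.

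## 1. Introduction

Domain adaptation methods repeatedly measure the discrepancy between a source sample and a target sample, so the cost of this measurement matters. For kernel methods, a basic unit of cost is one evaluation of the kernel.

Two standard discrepancies can be approximated from a small part of a normalized kernel matrix. The squared Maximum Mean Discrepancy (MMD) [3] is a signed average of entries, so $O(1)$ random entries give any fixed additive accuracy. The empirical Optimal Transport (OT) cost in the Reproducing Kernel Hilbert Space (RKHS) is an assignment problem with bounded costs. The algorithm of Beretta and Rubinstein [4] approximates it to any fixed additive accuracy from $O(n^{2-\delta})$ entries, where $\delta>0$ depends on the accuracy.

The kernel Bures metric [2] replaces the assignment problem by a closed formula in the covariance operators. Luo and Ren [1] apply that formula to conditional covariance operators and obtain the CKB metric. Their estimator reads all $\Theta(n^2)$ entries and takes cubic time [1, Theorem 2 and Remark 2]. One might expect subsampling, Nyström approximation or adaptive pivoting to avoid most of these evaluations.

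In this paper we show that, in the worst case and at fixed accuracy, such methods save at most a polylogarithmic factor. Measured in kernel evaluations, the closed formula is therefore polynomially harder to approximate than the transport problem it replaces. The contributions are the following.

- **A lower bound for all adaptive algorithms.** For any labels and $\varepsilon\ge n^{-1/2}$, separating squared CKB at most $a$ from at least $2-b$ requires $\Omega(a^2b^4n^2/\log^{10}n)$ evaluations of a general normalized kernel, provided $a,b\ge n^{-1/3}\log n$. A nearly quadratic bound follows for the Gaussian kernel in dimension $2n$.
- **A matching test.** For one-hot labels, $b=1$ and $a\ge n^{-1/3}$, it suffices to make $O(a^2n^2\log^2n)$ nonadaptive evaluations.
- **A tool for adaptivity.** The acceptance probability of any $q$-query algorithm on a Gaussian matrix with a random sign spike is a bounded analytic function of the spike strength, on a disc of radius about $q^{-1/4}$.

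## 2. Related Work

**Computing Kernel Discrepancies.** Dereziński and Sidford [5] approximate the nuclear norm of a dense matrix in time nearly linear in its number of entries. This addresses the cubic arithmetic, but every entry is still read. Nyström methods avoid most kernel evaluations in other problems [7], and Castellanos et al. [6] suggest them for the related kernel trace distance. Tight query bounds are known for kernel ridge regression and kernel $k$-means [8]. For the kernel Bures and CKB metrics at fixed additive accuracy, a hidden matching between the samples gives an $\Omega(n)$ bound. We know of no earlier superlinear one.

**Lower Bounds for Matrix Spectra.** The closest result is due to Yang [10]. It shows that oblivious linear sketches for the nuclear norm need $n^2/(\log n)^{O(1)}$ measurements at fixed relative accuracy. Those measurements are more general than entries, but they are fixed in advance, and the input need not be a normalized Gram matrix. Quadratic query bounds are also known for rank testing [9], where arbitrarily small singular values count.

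Like [10], we use Gaussian smoothing and a path that preserves moments. Moment matching with Chebyshev polynomials comes from the estimation of distributions and spectra [15, 16].

**Partially Observed Random Matrices.** The second moment method is standard for spiked matrices [12], and Wishart matrices seen through a fixed mask are studied in [11]. Adaptive edge queries are studied for planted cliques in [13]. Proposition 1 below extends the second moment calculation to adaptive masks at a logarithmic cost, in the spirit of Fourier bounds for decision trees [14]. Our test combines the Bures $\chi^2$ statistic of [17] with the flattening idea of [18].

## 3. Query Complexity of the CKB Metric

We first fix the model and state the lower bound. We then present its ingredients. The proofs are in the supplementary material.

### 3.1. Preliminary

**Empirical CKB Metric.** Each domain has $n$ labeled points, and $N=2n$. Throughout, the kernels satisfy $k_{\mathcal X}(x,x)=1$ and $k_{\mathcal Y}(y,y)\le1$. Let $\mathbf K$ be the $N\times N$ Gram matrix of all features, with blocks $\mathbf K^{ss},\mathbf K^{tt},\mathbf K^{ts}$.

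For either domain, let $\mathbf\Phi$ be the matrix of feature vectors, $\mathbf H$ the centering matrix, and $\mathbf G_Y$ the centered label Gram matrix. The regularized conditional covariance of [1] is
$$
\hat{\mathbf R}=\tfrac1n\mathbf\Phi\mathbf W\mathbf\Phi^T,\qquad \mathbf W=\varepsilon n\,\mathbf H(\mathbf G_Y+\varepsilon n\mathbf I)^{-1}\mathbf H .
$$
The empirical CKB metric is the Bures distance $\hat d=d_B(\hat{\mathbf R}^s,\hat{\mathbf R}^t)$. By [1, Theorem 2],
$$
\hat d^{\,2}=\tfrac1n\operatorname{tr}(\mathbf K^{ss}\mathbf W_s)+\tfrac1n\operatorname{tr}(\mathbf K^{tt}\mathbf W_t)-\tfrac2n\big\|\mathbf W_t^{1/2}\mathbf K^{ts}\mathbf W_s^{1/2}\big\|_* . \tag{1}
$$
Since $\mathbf G_Y\mathbf 1=0$ and $\operatorname{tr}\mathbf G_Y\le n$,
$$
0\preceq\mathbf W\preceq\mathbf I,\qquad \mathbf W\mathbf 1=0,\qquad \operatorname{tr}(\mathbf I-\mathbf W)\le1+1/\varepsilon . \tag{2}
$$
In particular $0\le\hat d^{\,2}\le2$. Constant labels give the kernel Bures metric.

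**Bures Geometry.** The metric $d_B(A,B)$ is the minimum of $\|X-Y\|_F$ over factorizations $A=XX^T$ and $B=YY^T$ [19]. For $P\succ0$ with eigenvalues $p_j$, we also use the inner product
$$
\langle E,F\rangle_P=\sum_{j,k}\frac{E_{jk}F_{jk}}{p_j+p_k},
$$
with entries taken in an eigenbasis of $P$. Its norm is written $\|\cdot\|_P$.

### 3.2. Lower Bound

**Definition 1.** Fix the labels, the label kernel and $\varepsilon$, all known to the algorithm. The input is a positive semidefinite (PSD) matrix $\mathbf K$ with unit diagonal. A query returns one entry exactly. Queries may be randomized and adaptive, and other computation is free. The algorithm must accept when $\hat d^{\,2}\le a$ and reject when $\hat d^{\,2}\ge2-b$, each with probability at least $2/3$. Let $Q_n(a,b)$ be the least worst-case number of queries that suffices.

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\varepsilon\ge n^{-1/2}$, and $a,b\in[n^{-1/3}\log n,\,1]$ with $a<1$. Then, for every choice of labels and label kernel,*
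$$
Q_n(a,b)\ \ge\ c\,\frac{a^2b^4n^2}{\log^{10}n}.
$$

For large $n$, the condition on $\varepsilon$ covers fixed regularization and the regime $\varepsilon\sqrt n\to\infty$ of [1, Theorem 3]. The bound transfers to the Gaussian kernel.

**Corollary 1.** *Let $k_{\mathcal X}(x,x')=\exp(-\|x-x'\|^2/\sigma^2)$ on $\mathbb R^{2n}$ with $\sigma$ fixed, and let $\varepsilon\ge n^{-1/2}$. Suppose the features are accessed only through kernel queries. For any labels, estimating $\hat d$ within $1/20$ with probability $2/3$ requires $\Omega(n^2/\log^{10}n)$ queries. So does separating $\hat d\le r$ from $\hat d\ge\alpha r$, for any fixed $\alpha>1$ and $r=1/(12\alpha^2)$.*

**Remark 1.** High dimension is necessary in Corollary 1. Gaussian kernel values reveal Euclidean distances. In $\mathbb R^d$ the vectors $x_i-x_1$ have a Gram matrix of rank at most $d$, which pivoted Cholesky factorization recovers from $O(nd)$ queries.

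### 3.3. Adaptive Queries and Hidden Spikes

We now let algorithms run on arbitrary real arrays indexed by the pairs $e\subset[N]$. An algorithm that has not answered within its $q$ queries is stopped and rejects. Let $g=(g_e)$ have independent standard normal entries. Let $z$ be uniform on $\{\pm1\}^N$ and independent of $g$, and write $z_S=\prod_{i\in S}z_i$. For $1\le q\le\binom N2$, put
$$
R=\frac1{12\,q^{1/4}\sqrt{\log N}} .
$$

**Proposition 1.** *Let $f(\theta)$ be the probability that a $q$-query algorithm accepts the array $(g_e+\theta z_e)_e$. Then $f$ extends to an entire function, and $|f(\theta)|\le2$ for all complex $|\theta|\le R$.*

This allows us to exchange many spikes at once. Let $\mu$ be a finitely supported positive measure on $[0,\infty)$. For each atom $u>0$, take an independent Poisson number of copies of $u$, with mean $\mu(\{u\})/u^2$. List all the copies as $u_1,u_2,\dots$, draw independent sign vectors $z^1,z^2,\dots$, and set
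$$
Y_e(\mu)=\sqrt{\mu(\{0\})}\;g_e+\sum_j u_jz^j_e . \tag{3}
$$
Write $\mathcal A(\mu)$ for the probability that a given $q$-query algorithm accepts $Y(\mu)$. For signed measures, $\|\cdot\|$ is the total variation norm.

**Proposition 2.** *Let $0<4\rho\le R$, and let $\mu,\mu'$ both have mass at least $v>0$ at zero. Suppose $\mu-\mu'$ is supported in $[0,2\rho\sqrt v]$ and annihilates all polynomials of degree less than $\ell$. Then*
$$
|\mathcal A(\mu)-\mathcal A(\mu')|\le\frac{2^{-\ell}\,\|\mu-\mu'\|}{2\rho^2v}.
$$

### 3.4. Construction of the Hard Domains

For $u\ge0$ and $U>0$, define
$$
\omega=\sum_{j=0}^{2\ell-1}(-1)^j\,\delta_{\,u+U\sin^2(j\pi/2\ell)}=\delta_u+\gamma^--\gamma^+ ,
$$
where $\gamma^+$ collects the odd $j$ and $\gamma^-$ the nonzero even $j$. The alternating sum of a trigonometric polynomial of degree less than $\ell$ over the points $j\pi/\ell$ is zero. Hence $\omega$ annihilates polynomials of degree less than $\ell$. Also $\|\omega\|=2\ell$. Since $\sin(j\pi/2\ell)\ge j/\ell$ for $j\le\ell$,
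$$
\int t^{-1}d\gamma^\pm(t)\le\frac{4\ell^2}U,\qquad \int t^{-3/2}d\gamma^\pm(t)\le\frac{3\ell^3}{U^{3/2}} . \tag{4}
$$

Choose the parameters
$$
u_*=\frac{2000}{an},\qquad \eta=\frac b{2000},\qquad \ell=\lceil2\log_2n\rceil,\qquad \rho=\frac{\ell^2\sqrt{u_*}}\eta,
$$
$$
J=\lceil2\log_2N\rceil,\qquad v_j=4^{j-J}u_*\quad(0\le j\le J).
$$
Let $\omega_j,\gamma_j^\pm$ correspond to $(u,U)=(0,\rho\sqrt{v_j})$, and let $\omega_*,\gamma_*^\pm$ correspond to $(u_*,\rho\sqrt{u_*})$. With $\Gamma=\sum_{j<J}3v_j\gamma_j^+$, put
$$
\mu_{\rm near}=v_0\delta_0+\Gamma+\beta u_*(\delta_{u_*}+\gamma_*^-),\qquad
\mu_{\rm far}=v_0\delta_0+\Gamma+\beta u_*\gamma_*^+ .
$$
By (4),
$$
\int t^{-1}d\Gamma\le12\eta,\qquad u_*\int t^{-1}d\gamma_*^\pm\le4\eta . \tag{5}
$$
We can therefore fix $\beta\in(0,1)$ so that $\int_{t>0}t^{-1}d\mu_{\rm near}=1-a/50$. Let $\mathbf K(\mu)$ be the symmetric matrix with unit diagonal and off-diagonal entries (3).

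**Proposition 3.** *Under the assumptions of Theorem 1, each of the following has probability at least $0.9$:*

1. *$\mathbf K(\mu_{\rm near})$ is PSD and has $\hat d^{\,2}\le a$.*
2. *$\mathbf K(\mu_{\rm far})$ is PSD and has $\hat d^{\,2}\ge2-b$.*

In the near case, most of the variance of both domains lies in a common subspace of dimension about $1/u_*$. In the far case, the features are almost orthogonal.

The noise level $v_0$ is too small for a direct use of Proposition 2, but strong noise would destroy positive semidefiniteness. The measure $\Gamma$ resolves this conflict. Its spikes are converted into noise in $J$ steps, the main exchange is made, and the noise is converted back. Only the two ends of this chain need to be Gram matrices.

## 4. A Subsampled CKB Test

In this section the labels are one-hot and the label kernel is radial, so that $k_{\mathcal Y}(y,y')=\kappa_0+\kappa\,1[y=y']$ with $\kappa\ge0$.

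Then $\mathbf W$ has nonpositive off-diagonal entries (Section F), so it is a graph Laplacian. For $i<j$, let $\xi=(\phi_i-\phi_j)/\sqrt2$ with probability $2|\mathbf W_{ij}|/n$, where $\phi_i$ are the columns of $\mathbf\Phi$. These probabilities sum to $\operatorname{tr}\mathbf W/n\le1$, and we set $\xi=0$ with the remaining probability. Thus
$$
\mathbb E\,\xi\xi^T=\hat{\mathbf R},\qquad\|\xi\|^2\le2 .
$$

Let $m=\lceil Can\log n\rceil$ for a large absolute constant $C$, and let $\nu=1/(256an)$. From each domain, draw three independent batches of $m$ such vectors. Call their empirical second moments $A_0,A_1,A_2$ for the source and $B_0,B_1,B_2$ for the target. The test accepts if
$$
\hat\Delta=\langle A_1-B_1,\;A_2-B_2\rangle_P\le16a,\qquad\text{where } P=A_0+B_0+\nu I .
$$
If $a>1/512$, it evaluates (1) exactly instead.

**Theorem 2.** *For one-hot labels with a radial label kernel, any $\varepsilon>0$, and $n^{-1/3}\le a<1$, this nonadaptive test gives*
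$$
Q_n(a,1)=O(a^2n^2\log^2n).
$$

**Remark 2.** Take $a=\alpha^{-2}$. For these labels, $\varepsilon\ge n^{-1/2}$ and $1<\alpha\le n^{1/6}/\sqrt{\log n}$, the two theorems give
$$
\frac{n^2}{\alpha^4\log^{10}n}\ \lesssim\ Q_n(\alpha^{-2},1)\ \lesssim\ \frac{n^2\log^2n}{\alpha^4}.
$$
In this range, adaptivity gains at most a polylogarithmic factor.

## 5. Conclusion

For $\varepsilon\ge n^{-1/2}$, the quadratic number of kernel evaluations in the CKB estimator is optimal in the worst case up to logarithms. This holds for very coarse approximation, and for the Gaussian kernel in high dimension. For general kernels and one-hot labels, accepting a factor $\alpha$ saves a factor of about $\alpha^4$ in the range of Remark 2. We have not determined the exact power of the logarithm, the optimal dependence on $b$, or the complexity for $a<n^{-1/3}$.

## Supplementary Material

### A. Inequalities for the Bures Metric

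These inequalities are standard in quantum information (see, e.g., [17]). We include short proofs.

**Lemma A.** *Let $A,B\succeq0$ and $P\succ0$ act on a finite-dimensional space. Then:*

1. $d_B^2(A,P)\le2\|A-P\|_P^2$.
2. $d_B^4(A,B)\le2\operatorname{tr}(P)\,\|A-B\|_P^2$.
3. *If $A+B\preceq2P$, then $\|A-B\|_P^2\le8\,d_B^2(A,B)$.*

*Proof.* For symmetric $E$ and $V$, the Cauchy–Schwarz inequality gives
$$
\operatorname{tr}(EV)\le\|E\|_P\,(2\operatorname{tr}PV^2)^{1/2}. \tag{6}
$$

(1) Let $M=P^{-1/2}(P^{1/2}AP^{1/2})^{1/2}P^{-1/2}\succeq0$. Then $A=MPM$ and $d_B^2(A,P)=\operatorname{tr}P(M-I)^2$. Moreover,
$$
\operatorname{tr}[(A-P)(M-I)]=\operatorname{tr}[P(M-I)^2(M+I)]\ge d_B^2(A,P).
$$
Apply (6) with $V=M-I$.

(2) The Powers–Størmer inequality [21] states that $\|\sqrt A-\sqrt B\|_F^2\le\|A-B\|_*$. Hence $d_B^2(A,B)\le\|A-B\|_*$. Apply (6) with $V=\operatorname{sign}(A-B)$.

(3) Take optimal factors $X,Y$ and write $A-B=(X-Y)X^T+Y(X-Y)^T$. The norm $\|E\|_P$ is invariant under transposition and is at most $\|EP^{-1/2}\|_F$. Both $X^TP^{-1/2}$ and $Y^TP^{-1/2}$ have operator norm at most $\sqrt2$. So each of the two terms has norm at most $\sqrt2\,d_B(A,B)$. ∎

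### B. Proof of Proposition 1

We use two forms of hypercontractivity [20, Chapters 9 and 11]. Let $y$ be standard normal and let $H_k$ be the monic Hermite polynomials. For $p\ge2$,
$$
\Big\|\sum_kc_kH_k(y)\Big\|_p^2\le\sum_k(p-1)^k\,k!\,|c_k|^2 . \tag{7}
$$
Complex coefficients are allowed because the Ornstein–Uhlenbeck operator is positive. Also, a polynomial $V$ of degree two in independent signs satisfies $\|V\|_k\le k\|V\|_2$ for $k\ge1$.

By conditioning on its randomness, we may assume that the algorithm is deterministic. We may also assume that it queries exactly $q$ distinct pairs $e_1,\dots,e_q$. At $\theta=0$ the answers $y_1,\dots,y_q$ are independent standard normals, and $e_t$ is a function of $y_1,\dots,y_{t-1}$. Expectations over the answers refer to this law.

For $S\subseteq[N]$ and complex $\theta$, define
$$
L_S^t=\mathbb E_z\Big[z_S\prod_{i\le t}\exp\big(\theta z_{e_i}y_i-\theta^2/2\big)\Big].
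$$
For real $\theta$, $L_\emptyset^q$ is the likelihood ratio of the answers. Thus $f(\theta)=\mathbb E[1_{\rm accept}L_\emptyset^q]$, and this expression is entire. Put $p=4\log N$ and $\lambda=1/(36\sqrt q)$. If $|\theta|\le R$, then $(p-1)|\theta|^2\le\lambda$. It suffices to show that $\|L_\emptyset^q\|_p\le2$ for such $\theta$.

**One query.** Write $S'=S\triangle e_t$, and let $\mathbb E_{t-1}$ condition on the earlier answers. The Hermite generating function gives
$$
L_S^t=L_S^{t-1}\sum_{k\text{ even}}\frac{\theta^kH_k(y_t)}{k!}+L_{S'}^{t-1}\sum_{k\text{ odd}}\frac{\theta^kH_k(y_t)}{k!}.
$$
By (7) and $\sinh\lambda\le\lambda\cosh\lambda$,
$$
\big(\mathbb E_{t-1}|L_S^t|^p\big)^{2/p}\le\cosh\lambda\,\big(|L_S^{t-1}|^2+\lambda|L_{S'}^{t-1}|^2\big). \tag{8}
$$

**Weights.** Define
$$
w_S^0=N^{-|S|/2},\qquad w_S^t=\cosh\lambda\,\big(w_S^{t-1}+3\lambda w_{S'}^{t-1}\big).
$$
The weights $w^t$ are determined by $y_1,\dots,y_{t-1}$. For every pair $e$ and every $S$,
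$$
w^t_{S\triangle e}\le Nw_S^t, \tag{9}
$$
since this holds at $t=0$ and is preserved by the recursion.

**A supermartingale.** Put
$$
r_S^t=\frac{|L_S^t|^2}{w_S^t},\qquad \pi_S=\frac{3\lambda w_{S'}^{t-1}}{w_S^{t-1}+3\lambda w_{S'}^{t-1}} .
$$
By (8), convexity, and $3^{-p/2}\le N^{-2}$,
$$
\mathbb E_{t-1}(r_S^t)^{p/2}\le\Big((1-\pi_S)r_S^{t-1}+\pi_S\frac{r_{S'}^{t-1}}3\Big)^{p/2}
\le(1-\pi_S)(r_S^{t-1})^{p/2}+\frac{\pi_S}{N^2}(r_{S'}^{t-1})^{p/2}.
$$
By (9),
$$
\frac{\pi_S}{\pi_{S'}}=\frac{w_{S'}^{t-1}}{w_S^{t-1}}\cdot\frac{w_{S'}^t}{w_S^t}\le N^2 .
$$
So $\pi_S/N^2$ may be replaced by $\pi_{S'}$. Since $S\mapsto S'$ is a bijection, summing over $S$ shows that $\sum_S(r_S^t)^{p/2}$ is a supermartingale. Its initial value is $1$, because $L_S^0=1[S=\emptyset]$. Therefore
$$
\mathbb E\,(r_\emptyset^q)^{p/2}\le1. \tag{10}
$$

**The final weight.** Fix any sequence of answers. Solving the recursion gives
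$$
w_\emptyset^q=(\cosh\lambda)^q\;\mathbb E_z\prod_{i\le N}\Big(1+\frac{z_i}{\sqrt N}\Big)\prod_{t\le q}(1+3\lambda z_{e_t}).
$$
Let $V=\sum_tz_{e_t}$, so that $\|V\|_2=\sqrt q$. Using $k^k\le3^kk!$,
$$
\mathbb E_z\exp(6\lambda V)\le\sum_{k\ge0}(18\lambda\sqrt q)^k=2 .
$$
Also $\mathbb E_z\exp(2\sum_iz_i/\sqrt N)\le\exp(2)$ and $(\cosh\lambda)^q\le\exp(q\lambda^2/2)$. All factors in the product are nonnegative. Hence $1+x\le\exp x$ and Cauchy–Schwarz yield
$$
w_\emptyset^q\le\sqrt2\,\exp(1+1/2592)<4 .
$$
This holds for every sequence of answers, so (10) gives $\mathbb E|L_\emptyset^q|^p\le2^p$. ∎

### C. Proof of Proposition 2

Let $\mu_\tau=(1-\tau)\mu+\tau\mu'$ and fix $\tau\in(0,1)$. Let $\bar v\ge v$ be its mass at zero, and let $\Pi$ be the Poisson sum in (3). Let $F_{\bar v}(y)$ be the acceptance probability on $y+\sqrt{\bar v}\,g$. This function is smooth with bounded derivatives, and $\partial_{\bar v}F_{\bar v}=\frac12\sum_e\partial_e^2F_{\bar v}$.

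With a fresh sign vector $z$, put
$$
f(u)=\mathbb E\,F_{\bar v}\big(\Pi+u\,(z_e)_e\big).
$$
Since $\mathbb Ez_e=0$ and $\mathbb Ez_ez_{e'}=1[e=e']$, we have $f'(0)=0$ and $f''(0)/2=\mathbb E\,\partial_{\bar v}F_{\bar v}(\Pi)$. The derivative of $\mathcal A$ with respect to the Poisson mean at an atom $u>0$ is $f(u)-f(0)$. Consequently
$$
\frac d{d\tau}\mathcal A(\mu_\tau)=\int h\,d(\mu'-\mu),\qquad h(u)=\frac{f(u)-f(0)}{u^2},\quad h(0)=\frac{f''(0)}2 .
$$

Running the algorithm on $\Pi+\sqrt{\bar v}\,y$ is a randomized $q$-query algorithm in $y$. By Proposition 1, $f$ is entire and $|f|\le2$ on the disc of radius $r=4\rho\sqrt v\le R\sqrt{\bar v}$. Thus $h$ is entire, and $|h|\le4/r^2$ on the circle $|u|=r$.

By Cauchy's estimates, on $[0,r/2]$ the function $h$ differs from its Taylor polynomial of degree $\ell-1$ by at most
$$
\frac4{r^2}\,2^{1-\ell}=\frac{2^{-\ell}}{2\rho^2v}.
$$
The measure $\mu'-\mu$ annihilates that polynomial. Integrating over $\tau$ proves the claim. ∎

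### D. Proof of Proposition 3

All $o(1)$ terms are uniform in $a$, $b$, $\varepsilon$ and the labels. Let $T=\sum_ju_j$, and let $\mathbf G$ be the symmetric matrix with zero diagonal and entries $g_e$. In both cases
$$
\mathbf K=\sum_ju_jz^j(z^j)^T+\mathbf E,\qquad \mathbf E=(1-T)\mathbf I+\sqrt{v_0}\,\mathbf G .
$$
The moment formulas for a Poisson process give
$$
\mathbb ET=\int_{t>0}t^{-1}d\mu,\qquad \operatorname{Var}T=\mu((0,\infty)),\qquad \mathbb E\sum_{j\ne k}\sqrt{u_ju_k}=\Big(\int_{t>0}t^{-3/2}d\mu\Big)^2. \tag{11}
$$
Let $\zeta=\sqrt{v_0}\,\|\mathbf G\|_{\rm op}$. For large $n$ we have $v_0\le N^{-4}$, so $\mathbb E\zeta^2\le N^{-2}$. Hence $\zeta\le n^{-1/2}$ with probability $1-o(1)$. By (2), $\operatorname{tr}(\mathbf I-\mathbf W)\le2\sqrt n$ in both domains. Note that $n^{-1/2}=o(\min(a,b))$.

**The far case.** By (5), $\mathbb ET\le16\eta$. So $T\le b/5$ with probability at least $0.96$. If also $\zeta\le n^{-1/2}$, then $\mathbf K\succeq(1-T-\zeta)\mathbf I\succeq0$.

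The cross block of $z^j(z^j)^T$ has nuclear norm $n$, so $\|\mathbf K^{ts}\|_*\le n(T+\zeta)$. By (1) and (2), for large $n$,
$$
\hat d^{\,2}\ge2(1-T-\zeta)(1-2n^{-1/2})-2(T+\zeta)\ge2-\tfrac45b-8n^{-1/2}\ge2-b .
$$

**The near case.** Here $\mathbb ET=1-a/50$ and $\operatorname{Var}T\le5\ell u_*$. Since $a^3n\ge\log^3n$, the variance is $o(a^2)$. So, with probability $1-o(1)$,
$$
\zeta\le a/100\le1-T\le3a/100 .
$$
On this event $\mathbf E$ and $\mathbf K$ are PSD.

Fix one domain. Let $\mathbf Z$ be the matrix whose $j$th row is $\sqrt{u_j}\,z^j$ restricted to that domain. We may realize its features as $\mathbf\Phi=\binom{\mathbf Z}{\mathbf F}$, where the columns of $\mathbf F$ come from one Gram factorization of $\mathbf E$ shared by both domains. These columns have squared norm $1-T$.

Let $\Sigma=\mathbf Z\mathbf Z^T/n$. Compare the factors $\mathbf\Phi\mathbf W^{1/2}/\sqrt n$ and $\binom{\mathbf Z}{0}/\sqrt n$. Since $(\mathbf I-\mathbf W^{1/2})^2\preceq\mathbf I-\mathbf W$,
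$$
d_B^2(\hat{\mathbf R},\Sigma\oplus0)\le\tfrac1n\operatorname{tr}\big[\mathbf Z^T\mathbf Z(\mathbf I-\mathbf W)\big]+(1-T).
$$
We have $\mathbb E\,\mathbf Z^T\mathbf Z=(\mathbb ET)\mathbf I$, so the first term has expectation at most $2n^{-1/2}$. Hence, with probability $1-o(1)$,
$$
d_B(\hat{\mathbf R},\Sigma\oplus0)\le0.2\sqrt a .
$$

Next let $D=\operatorname{diag}(u_j)$, which is the same for both domains. By (4),
$$
\int_{t>0}t^{-3/2}d\mu_{\rm near}\le u_*^{-1/2}+\ell^3\rho^{-3/2}\Big(3u_*^{1/4}+9\sum_{j<J}v_j^{1/4}\Big)\le\frac{1+25\eta^{3/2}}{\sqrt{u_*}}\le\frac2{\sqrt{u_*}} .
$$
Given the $u_j$, the matrix $\Sigma-D$ has zero diagonal, and its $(j,k)$ entry has second moment $u_ju_k/n$. Lemma A(1) and (11) give
$$
\mathbb E\,d_B^2(\Sigma,D)\le\frac2n\,\mathbb E\sum_{j\ne k}\frac{u_ju_k}{u_j+u_k}\le\frac1n\,\mathbb E\sum_{j\ne k}\sqrt{u_ju_k}\le\frac4{nu_*}=\frac a{500}.
$$
So $d_B(\Sigma,D)\le0.3\sqrt a$, except with probability at most $1/45$.

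With probability at least $1-2/45-o(1)$, both conditional covariances are therefore within $\sqrt a/2$ of $D\oplus0$. Then $\hat d^{\,2}\le a$. ∎

### E. Proofs of Theorem 1 and Corollary 1

**Theorem 1.** By Proposition 3, a correct algorithm has $\mathcal A(\mu_{\rm near})\ge0.6$ and $\mathcal A(\mu_{\rm far})\le0.4$. In particular it makes $q\ge1$ queries. Suppose that $4\rho\le R$.

For $\mu\in\{\mu_{\rm near},\mu_{\rm far}\}$ and $0\le j\le J$, put
$$
\mu^{(j)}=\mu+\sum_{i<j}3v_i\omega_i .
$$
This measure is positive because $\mu\ge\Gamma$, and its mass at zero is $v_j$. Proposition 2 with $v=v_j$ gives
$$
|\mathcal A(\mu^{(j+1)})-\mathcal A(\mu^{(j)})|\le3\ell\,2^{-\ell}\rho^{-2}.
$$

The measures $\mu_{\rm near}^{(J)}$ and $\mu_{\rm far}^{(J)}$ have mass $u_*$ at zero and differ by $\beta u_*\omega_*$. This difference is supported in $[0,2\rho\sqrt{u_*}]$, since $\rho\ge\sqrt{u_*}$. By Proposition 2, their acceptance probabilities differ by at most $\ell\,2^{-\ell}\rho^{-2}$.

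We have $2^{-\ell}\le n^{-2}$ and $\rho^2\ge1/n$. Summing along the chain gives
$$
|\mathcal A(\mu_{\rm near})-\mathcal A(\mu_{\rm far})|\le(6J+1)\ell/n=o(1),
$$
a contradiction. Hence $4\rho>R$, which means
$$
q>\frac1{(48\rho)^4\log^2N}=\frac{\eta^4}{48^4\,\ell^8u_*^2\log^2N}\ge c\,\frac{a^2b^4n^2}{\log^{10}n}.\qquad∎
$$

**Corollary 1.** Given $\mathbf K$, choose unit vectors $\phi_i\in\mathbb R^{2n}$ with this Gram matrix. Put $x_i=\sigma\tau\phi_i/\sqrt2$ for some $\tau>0$. Then $k_{\mathcal X}(x_i,x_j)=\exp(-\tau^2(1-\mathbf K_{ij}))$, so one query to $\mathbf K$ simulates one Gaussian kernel query.

Expanding the exponential splits each Gaussian feature vector into three orthogonal components:

- a constant;
- the linear component $\tau\exp(-\tau^2/2)\,\phi_i$;
- a remainder of squared norm $1-(1+\tau^2)\exp(-\tau^2)\le\tau^4/2$.

The constant disappears because $\mathbf W\mathbf 1=0$. Deleting the remainder moves each conditional covariance by at most $\tau^2/\sqrt2$ in $d_B$. So the Gaussian CKB metric $\hat d_G$ satisfies
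$$
\big|\hat d_G-\tau\exp(-\tau^2/2)\,\hat d\,\big|\le\sqrt2\,\tau^2 .
$$

For $\tau=1/4$ and $a=b=1/100$, the two cases of Definition 1 give $\hat d_G<0.12$ and $\hat d_G>0.25$. An estimate within $1/20$ separates them. For $\tau=1/(6\alpha)$, $a=\tau^2$ and $b=1$, they give $\hat d_G\le3\tau^2=r$ and $\hat d_G\ge\tau/2=\alpha r$. Theorem 1 applies to both choices. ∎

### F. Proof of Theorem 2

**Signs of $\mathbf W$.** Let $\mathbf L$ be the matrix whose rows are the one-hot labels. For $y\in\mathbb R^n$, consider
$$
\min_{c,f}\ \|y-c\mathbf 1-\sqrt\kappa\,\mathbf Lf\|^2+\varepsilon n\|f\|^2 .
$$
Minimizing first over the scalar $c$ shows that the value is $y^T\mathbf Wy$. Minimizing first over $f$ then shows that
$$
\mathbf W=\mathbf M-\frac{\mathbf M\mathbf 1\mathbf 1^T\mathbf M}{\mathbf 1^T\mathbf M\mathbf 1},\qquad \mathbf M=\varepsilon n(\kappa\mathbf L\mathbf L^T+\varepsilon n\mathbf I)^{-1}.
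$$
The matrix $\mathbf M$ is block diagonal. On a class of size $n'$, its block is $\mathbf I-\frac\kappa{\varepsilon n+\kappa n'}\mathbf 1\mathbf 1^T$. So $\mathbf M$ has nonpositive off-diagonal entries and positive row sums. It follows that $\mathbf W_{ij}\le0$ for $i\ne j$.

**Queries.** For $a>1/512$, reading all of $\mathbf K$ meets the stated bound, so assume $a\le1/512$. The span of the $6m$ sampled vectors is invariant under $P$. Hence their inner products determine $\hat\Delta$. They involve at most $12m$ data points, chosen independently of $\mathbf K$. So $O(m^2)$ nonadaptive queries suffice.

**Separation.** Work in the span of all features, which has dimension at most $2n$. Write $A=\hat{\mathbf R}^s$ and $B=\hat{\mathbf R}^t$.

We use the matrix Chernoff bound [22]. In dimension $d$, an average of $m$ independent PSD matrices with mean $I$ and norm at most $\Lambda$ dominates $I/2$, except with probability at most $d\exp(-m/(8\Lambda))$. Apply this to the summands $\xi_s\xi_s^T+\xi_t\xi_t^T+\nu I$ of $P$, conjugated by $(A+B+\nu I)^{-1/2}$. Here $\Lambda=1+4/\nu$. For $C$ large, we get $A+B\preceq2P$ with probability at least $0.9$. Condition on such a $P$.

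The conditional mean of $\hat\Delta$ is $\Delta=\|A-B\|_P^2$. If $\hat d^{\,2}\le a$, then Lemma A(3) gives $\Delta\le8a$. Also $2\operatorname{tr}P\le8+4n\nu\le1/(32a)$. So if $\hat d^{\,2}\ge1$, Lemma A(2) gives $\Delta\ge32a$. In both cases
$$
|\Delta-16a|\ge\max(8a,\Delta/2). \tag{12}
$$

**Variance.** Let $\mathcal C$ be the covariance operator of $A_1-B_1$ on symmetric matrices, with respect to $\langle\cdot,\cdot\rangle_P$. For symmetric $V$,
$$
\langle E,PV+VP\rangle_P=\operatorname{tr}(EV),\qquad \|PV+VP\|_P^2=2\operatorname{tr}PV^2 .
$$
Since $(\xi^TV\xi)^2\le2\|V\xi\|^2$,
$$
\operatorname{Var}\operatorname{tr}[(A_1-B_1)V]\le\frac2m\operatorname{tr}[(A+B)V^2]\le\frac2m\|PV+VP\|_P^2 .
$$
Every symmetric matrix has the form $PV+VP$, so $\|\mathcal C\|_{\rm op}\le2/m$. Moreover $P\succeq\nu I$ gives $\|\xi\xi^T\|_P^2\le2/\nu$, so $\operatorname{tr}\mathcal C\le4/(\nu m)$. By independence of the last two batches,
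$$
\operatorname{Var}\hat\Delta\le2\|\mathcal C\|_{\rm op}\Delta+\operatorname{tr}\mathcal C^2\le\frac{4\Delta}m+\frac{2048\,an}{m^2}.
$$

By (12) and Chebyshev's inequality, the conditional error probability is at most
$$
\frac1{am}+\frac{32n}{am^2}.
$$
Since $a\ge n^{-1/3}$, this is at most $0.1$ for $C$ large. The total error probability is at most $0.2$. ∎
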